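# Scheduling Bipartite Tournaments with Distances One and Two: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bipartite Traveling Tournament Problem (*BTTP*) asks for a double round-robin schedule between two leagues of $n$ teams that minimizes total travel, with no home stand or road trip longer than three games and no immediate rematch. Hoshino and Kawarabayashi proved that the decision versions of *BTTP* and of its uniform variant *BTTP\** are NP-complete.

We give a short proof of their theorem by a reduction from Exact Cover by 3-Sets. It uses one inequality for a single road trip, one count modulo three, and one explicit schedule. The proof also shows that both problems remain NP-complete when any two distinct teams are at distance 1 or 2, a condition that implies the Triangle Inequality.

## 1. Introduction

Suppose that two leagues set aside part of their season to play each other, as happens in Japanese professional baseball. Every team must visit every stadium of the other league, and it can save travel by grouping nearby opponents into one road trip. But it can visit an opponent only when that opponent is at home, so all the itineraries must be chosen together.

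Hoshino and Kawarabayashi (2011) formalized this task as *BTTP*, the inter-league counterpart of the Traveling Tournament Problem (TTP) of Easton, Nemhauser, and Trick (2001). They also defined *BTTP\**, in which the teams of a league are always all at home or all on the road. Their main theorem states that both problems are NP-complete.

Their proof starts from 3-SAT and uses a gadget that Thielen and Westphal (2011) had applied to the TTP. One league is divided into seven classes, the other is placed at three locations, and the nonzero distances take four values that grow with the formula. A case analysis of minimum-weight 4-cycle-covers at the three locations yields a lower bound, which a tailored schedule attains when the formula is satisfiable. We know of no simpler proof. Later work on *BTTP* has concentrated on approximation algorithms (Hoshino & Kawarabayashi, 2013; Zhao & Xiao, 2025). For the TTP, Zhao and Xiao (2023) gave another hardness proof, whose schedules are not uniform. Van Bulck, Yang, Goossens, and Trick (2026) survey the area.

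This paper replaces that case analysis with one observation. When all distances are 1 or 2, a road trip is at least as long as the sum of the distances from the traveling team to the opponents it visits, and the case of equality is easy to describe. This gives a lower bound for all teams of both leagues at once. The hard instance can then be encoded in the road trips of a single team, using one kind of gadget.

Several ingredients come from earlier work. From Hoshino and Kawarabayashi (2011) we take the plan of matching a team-by-team lower bound, and the device of letting triples of teams meet in cyclic order. Our formula for the time slots is a uniform variant of their 2013 construction, as presented by Zhao and Xiao (2025). Charging each away game the distance between its two teams goes back to Campbell and Chen (1976), who treated trips of at most two games. Easton (2003) used partitions into paths to show that optimizing one team's trips is hard, and Bhattacharyya (2016) reduced the traveling salesman problem with distances 1 and 2 to the unconstrained TTP. (For these last three works we follow the account of Van Bulck et al.) Finally, our gadget is modeled on the nine-vertex gadget for Partition into Triangles in Garey and Johnson (1979), but has three vertices.

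In Section 2, we define the problems. In Section 3, we give the reduction and prove the theorem. In Section 4, we close with a question. The only outside result we use is the NP-completeness of Exact Cover by 3-Sets. Appendix A recalls its textbook derivation from 3-SAT, so that the two proofs can be compared from the same starting point.

## 2. Definitions

Let $X$ and $Y$ be disjoint leagues of $n$ teams each. The distance between the venues of teams $t$ and $v$ is a non-negative integer $D_{t,v}=D_{v,t}$, with $D_{t,t}=0$. A *schedule* has $2n$ time slots, and in each slot every team plays exactly one game, against a team of the other league. A schedule is *feasible* if it obeys three rules:

(a) *at-most-three*: every run of consecutive home games, or of consecutive away games, has length at most three.

(b) *no-repeat*: no two teams meet in consecutive slots.

(c) *each-venue*: each $x\in X$ and $y\in Y$ meet exactly once at the venue of $x$ and exactly once at the venue of $y$.

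A schedule is *uniform* if in each slot all games are hosted by the same league.

A *road trip* of team $t$ is a maximal run of its away games. If the opponents are $v_1,\dots,v_\ell$ in this order, the *length* of the trip is

$$D_{t,v_1}+D_{v_1,v_2}+\dots+D_{v_{\ell-1},v_\ell}+D_{v_\ell,t}.$$

Teams start and finish at home, so the *total distance* of a schedule is the sum of the lengths of all road trips.

We reduce from *Exact Cover by 3-Sets* (X3C). An instance consists of a set $U$ of $3q$ elements and three-element subsets $S_1,\dots,S_m$ of $U$. The question is whether some of these subsets partition $U$. This problem is NP-complete (Karp, 1972; Garey & Johnson, 1979, problem SP2).

## 3. Theoretical Results

The decision form of *BTTP* is as follows.

INSTANCE: Leagues $X$ and $Y$ of $n$ teams each, a distance matrix $D$, and an integer $T\ge 0$.

QUESTION: Is there a feasible schedule with total distance at most $T$?

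In *BTTP\**, the schedule must also be uniform.

We work with matrices in which any two distinct teams are either *near* (at distance 1) or *far* (at distance 2). Every such matrix satisfies the Triangle Inequality, since $2\le 1+1$. We set

$$T=2\sum_{x\in X}\sum_{y\in Y}D_{x,y}.$$

**Definition 1.** *A road trip of team $t$ is* tight *if it has three games and its middle opponent is far from $t$ and near both of the other opponents on the trip.*

**Lemma 1.** *Suppose that all distances between distinct teams are 1 or 2. Then every feasible schedule has total distance at least $T$, with equality iff all of its road trips are tight.*

*Proof.* Consider a road trip of $t$ with opponents $v_1,\dots,v_\ell$. These are distinct, and $\ell\le3$. Define the *excess* of the trip to be its length minus $\sum_i D_{t,v_i}$. The excess equals

$$\begin{cases} D_{t,v_1}>0 & \text{if } \ell=1,\\ D_{v_1,v_2}>0 & \text{if } \ell=2,\\ D_{v_1,v_2}+D_{v_2,v_3}-D_{t,v_2}\ \ge\ 1+1-2=0 & \text{if } \ell=3.\end{cases}$$

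So the excess is non-negative, and it is zero iff the trip is tight. Every team visits each team of the other league exactly once, so over all road trips the subtracted terms add up to $T$. Hence the total distance is $T$ plus the sum of the excesses. □

We now describe the reduction. Given an instance $U,S_1,\dots,S_m$ of X3C, create a set $P_k$ of three new teams for each $1\le k\le m$, and let

$$X=U\cup P_1\cup\dots\cup P_m.$$

Then $n=|X|=3N$, where $N=q+m$. Let $Y$ consist of $n$ further teams, one of which is called $y^*$. Two distinct teams are near iff they lie together in one of the sets

$$Y,\qquad U\cup\{y^*\},\qquad S_1\cup P_1,\ \dots,\ S_m\cup P_m.$$

This defines $D$, and hence $T$. Note that the only near pairs with one team in each league are the pairs $\{u,y^*\}$ with $u\in U$.

**Lemma 2.** *If this instance has a feasible schedule in which all road trips are tight, then $U$ has an exact cover.*

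*Proof.* The road trips of $y^*$ partition $X$ into triples. The middle opponent of each trip is far from $y^*$, so it lies in some $P_k$. The other two opponents are near the middle one, so all three lie in $S_k\cup P_k$.

Let $W_k$ be the set of teams that $y^*$ visits on the trips whose middle opponent is in $P_k$. Then $W_k\subseteq S_k\cup P_k$, and each team of $X$ belongs to exactly one $W_k$. A team of $P_k$ cannot belong to $W_{k'}$ for $k'\ne k$, so

$$P_k\subseteq W_k\subseteq S_k\cup P_k.$$

Since $|W_k|$ is a multiple of three, $W_k$ is either $P_k$ or $S_k\cup P_k$. The sets $S_k$ for which the second case holds therefore partition $U$. □

**Lemma 3.** *If $U$ has an exact cover, then this instance has a uniform feasible schedule in which all road trips are tight.*

*Proof.* We first split $X$ into ordered triples. For each $k$, write $P_k=\{p,p',p''\}$. If $S_k=\{u,u',u''\}$ is in the cover, take the triples $(u,p,u')$ and $(p',p'',u'')$. Otherwise, take the triple $(p,p',p'')$. Label the resulting triples $(x_{i,0},x_{i,1},x_{i,2})$ for $0\le i<N$. By construction, no $x_{i,1}$ lies in $U$.

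Split $Y$ into triples $(y_{j,0},y_{j,1},y_{j,2})$ for $0\le j<N$, in any way with $y_{0,0}=y^*$. In both leagues, the teams of each triple are pairwise near.

For each pair of teams $x_{i,a}$ and $y_{j,b}$, put

$$h=(i+j)\bmod N,\qquad c=(a+b)\bmod 3.$$

Let these two teams meet in slot $6h+c+1$ at the venue of $x_{i,a}$, and in slot $6h+c+4$ at the venue of $y_{j,b}$.

Either team, together with $(h,c)$, determines the other. So every team plays exactly once in each of the $6N=2n$ slots, and *each-venue* holds. The two leagues take turns hosting three consecutive slots, so the schedule is uniform and *at-most-three* holds. The two games of each pair are three slots apart, so *no-repeat* holds.

A road trip consists of a team's three away games with a fixed value of $h$. It visits one triple of the other league, so its opponents are pairwise near. It remains to check that its middle game, the one with $c=1$, is between far teams. A game between near teams involves $y^*=y_{0,0}$ and some $x_{i,a}\in U$, and therefore has $c=a\ne1$. Hence every road trip is tight. □

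Table 1 illustrates this schedule in the smallest case, with $U=S_1=\{u_1,u_2,u_3\}$ and $P_1=\{p_1,p_2,p_3\}$. Team $y^*$ travels a distance of 9, each team of $U$ travels 11, and each of the other eight teams travels 12. The total is $138=T$.

| | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $y^*$ | $u_1$ | $p_1$ | $u_2$ | $\mathbf{u_1}$ | $\mathbf{p_1}$ | $\mathbf{u_2}$ | $p_2$ | $p_3$ | $u_3$ | $\mathbf{p_2}$ | $\mathbf{p_3}$ | $\mathbf{u_3}$ |
| $y_{0,1}$ | $u_2$ | $u_1$ | $p_1$ | $\mathbf{u_2}$ | $\mathbf{u_1}$ | $\mathbf{p_1}$ | $u_3$ | $p_2$ | $p_3$ | $\mathbf{u_3}$ | $\mathbf{p_2}$ | $\mathbf{p_3}$ |
| $y_{0,2}$ | $p_1$ | $u_2$ | $u_1$ | $\mathbf{p_1}$ | $\mathbf{u_2}$ | $\mathbf{u_1}$ | $p_3$ | $u_3$ | $p_2$ | $\mathbf{p_3}$ | $\mathbf{u_3}$ | $\mathbf{p_2}$ |
| $y_{1,0}$ | $p_2$ | $p_3$ | $u_3$ | $\mathbf{p_2}$ | $\mathbf{p_3}$ | $\mathbf{u_3}$ | $u_1$ | $p_1$ | $u_2$ | $\mathbf{u_1}$ | $\mathbf{p_1}$ | $\mathbf{u_2}$ |
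| $y_{1,1}$ | $u_3$ | $p_2$ | $p_3$ | $\mathbf{u_3}$ | $\mathbf{p_2}$ | $\mathbf{p_3}$ | $u_2$ | $u_1$ | $p_1$ | $\mathbf{u_2}$ | $\mathbf{u_1}$ | $\mathbf{p_1}$ |
| $y_{1,2}$ | $p_3$ | $u_3$ | $p_2$ | $\mathbf{p_3}$ | $\mathbf{u_3}$ | $\mathbf{p_2}$ | $p_1$ | $u_2$ | $u_1$ | $\mathbf{p_1}$ | $\mathbf{u_2}$ | $\mathbf{u_1}$ |

Table 1: The schedule of Lemma 3 for $n=6$, listed for league $Y$, with home games in bold.

The main theorem now follows.

**Theorem 1.** *BTTP and BTTP\* are NP-complete. Both remain NP-complete when any two distinct teams are at distance 1 or 2. In particular, both are strongly NP-complete for distances satisfying the Triangle Inequality.*

*Proof.* Both problems are in NP, because a schedule has $2n^2$ games, and its feasibility, uniformity, and total distance can be checked in polynomial time. The instance above is built from the X3C instance in polynomial time.

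If $U$ has an exact cover, then Lemmas 3 and 1 give a uniform feasible schedule with total distance $T$. So the answer to both *BTTP* and *BTTP\** is yes.

Conversely, if the answer to either problem is yes, then some feasible schedule has total distance at most $T$. All of its road trips are tight by Lemma 1, so $U$ has an exact cover by Lemma 2. □

## 4. Conclusion

We have shown that *BTTP* and *BTTP\** are NP-complete even with only two nonzero distances. The reduction has to reconcile two demands. An efficient road trip needs only a *path* through three nearby opponents, whereas a uniform schedule that rotates three visitors through three hosts needs a *triangle*. Team $y^*$ closes this gap: its distances keep the elements of $U$ out of the middle of its trips, and a partition into such paths already forces an exact cover, which supplies the triangles.

Our distance matrices need not come from points in the plane, so the proof does not address the following question.

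**Problem 1.** *Determine whether BTTP and BTTP\* are NP-hard when the venues are points in the plane with Euclidean distances.*

## Appendix A.

For comparison only, we recall the standard reduction from 3-SAT to X3C (Garey & Johnson, 1979, Section 3.1.2).

Let the formula have variables $v_1,\dots,v_l$ and clauses $C_1,\dots,C_s$. Take elements $a_{i,j},b_{i,j},v_{i,j},\overline v_{i,j},c_j,d_j$ for $1\le i\le l$ and $1\le j\le s$, and elements $e_h,f_h$ for $1\le h\le(l-1)s$. Call $v_{i,j}$ and $\overline v_{i,j}$ the $j$-th *copies* of the literals $v_i$ and $\overline v_i$. The three-element sets are:

(1) $\{a_{i,j},b_{i,j},v_{i,j}\}$ and $\{a_{i,j+1},b_{i,j},\overline v_{i,j}\}$, where $a_{i,s+1}=a_{i,1}$.

(2) $\{c_j,d_j,w\}$, where $w$ is the $j$-th copy of a literal in $C_j$.

(3) $\{e_h,f_h,w\}$, where $w$ is any copy of any literal.

For fixed $i$, the elements $a_{i,j}$ and $b_{i,j}$ can be covered exactly in just two ways. One uses all copies of $v_i$, and the other uses all copies of $\overline v_i$. Declare the literal whose copies remain uncovered to be true. The pairs $\{c_j,d_j\}$ can then all be covered iff every clause contains a true literal. In that case exactly $(l-1)s$ copies remain, and sets of type (3) cover them together with all $e_h$ and $f_h$. So an exact cover exists iff the formula is satisfiable.
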